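# The Exact Price of Stationary Imbalance in Decentralized Adaptive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents that choose noisy binary queries adaptively and pool their beliefs log-linearly over a directed graph. Pooling weights each agent's evidence by its stationary influence, and with fixed observation laws unequal influences are known to lower the error exponent. We ask how much of this loss the agents can undo through their choice of questions alone. We determine the optimal MAP error exponent for every primitive network, all sensor noise levels, and every number $M\ge3$ of hypotheses. It is a max–min over one scalar and two distributions on three points, and a local policy attains it. The formula shows that imbalance can be free. If all influences are within a factor of two, the unmodified pooling rule reaches the centralized optimum, under a policy that knows nothing about the graph. The factor two is sharp. With identical sensors, one ninth of the agents can have arbitrarily small influence at no cost.

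## 1 Introduction

In log-linear social learning, the evidence of agent $j$ enters every belief with weight $v_j$, its stationary influence in the communication graph. An optimal centralized test weights all evidence equally. Unless $v$ is uniform, the network therefore decides with the wrong statistic. For fixed observation laws, Huang and Wang (2024) compute the resulting loss in error exponent. They remove it by raising each likelihood to the power $1/v_j$, which requires agents to know or estimate their influence.

Tsiligkaridis (2026) considers the same pooling rule with adaptively chosen queries. His Appendix C shows that the information certified per exploration cycle also drops whenever $v$ is nonuniform. That comparison concerns a lower bound on the exponent. We ask about the exponent itself: *if the agents choose their questions as well as possible, what does imbalance cost?*

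On a whole region of imbalanced networks, it costs nothing. The reason can be seen in a sensor's Chernoff function $\mathsf J$. With two hypotheses, the best exponent is the peak value $\mathsf J(1/2)$, and unequal weights move some agent off the peak. With three or more, the best exponent is only $\mathsf J(1/3)$. Since $\mathsf J\ge\mathsf J(1/3)$ throughout $[1/3,2/3]$, there is room for a factor of two in the weights. Suitable queries can use all of this room.

**Contributions.**

1. **The exact exponent on every network.** Theorem 1 gives the optimum over all history-dependent policies. The converse allows a controller that sees every answer, and the matching policy is local.
2. **Sharp tolerance to imbalance.** In an otherwise balanced network of at least ten identical sensors, one agent contributes fully at any relative influence up to two. It contributes nothing from three onward (Corollary 2).
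3. **Three obstructions.** An imbalanced network falls short of the centralized optimum if there are only two hypotheses, if all agents ask the same question, or if they ask only thresholds (Proposition 1).
4. **An optimal policy that ignores the graph.** When $\max_jv_j\le2\min_jv_j$, it suffices for each agent to choose queries from its own answers (Theorem 2).

## 2 Related Work

**Adaptive querying and feedback.** For one agent, unrestricted querying is coding over a binary symmetric channel with feedback. The optimal exponent $\mathsf J(1/3)$ is due to Berlekamp (1964); see also Zigangirov (1970). Nitinawarat et al. (2013) bound the exponent of general controlled sensing, and Zong (2026) characterizes feedback reliability for finite channels. These works optimize the decoder, whereas here the network imposes a mismatched one. Bondaschi et al. (2021) study mismatched decoding at zero rate without feedback.

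**Learning over imbalanced networks.** Nedić et al. (2017) and Lalitha et al. (2018) analyze log-linear pooling. Huang and Wang (2024) is the closest work on imbalance. Scala et al. (2026) and Carpentiero et al. (2026) quantify the constant-factor losses that remain once the centralized exponent is reached. All of these assume fixed observation laws. Our model, the quantities $\mathsf J_j(sv_j)$, and the disagreement bound behind (5) come from Tsiligkaridis (2026). To our knowledge, the optimal exponent in that model was not known for imbalanced networks.

**Borrowed techniques.** Our policies use exponential weights with a decreasing learning rate (Cesa-Bianchi and Lugosi, 2006). Sending messages through the choice of actions is familiar from multiplayer bandits (Boursier and Perchet, 2019).

## 3 Decentralized Adaptive Querying

The target is $m^\star\in[M]$, with $M\ge3$ unless stated otherwise. In round $t$, agent $j\in[N]$ picks any map $q_{j,t}:[M]\to\{0,1\}$. Its answer $Y_{j,t+1}$ equals $q_{j,t}(m^\star)$, flipped with probability $\epsilon_j\in(0,1/2)$ independently across agents and rounds. An agent that picks a constant map *idles*. Write $\ell_{j,t}(y\mid m)$ for the likelihood.

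Let $A$ be primitive and row stochastic, with stationary distribution $v$. Starting from a common full-support prior $\pi_0$, beliefs and decisions follow

$$
\mu_{i,t+1}(m)\propto\prod_j\big[\mu_{j,t}(m)\,\ell_{j,t}(Y_{j,t+1}\mid m)\big]^{A_{ij}},\qquad \widehat m_{i,t}\in\arg\max_m\mu_{i,t}(m).\tag{1}
$$

A *policy* chooses queries from all earlier answers and an independent random seed. It is *local* if each agent uses only its own answers and its own past beliefs. Its design may depend on $A$ and the noise levels. We use the rate of Tsiligkaridis (2026), at the worst target:

$$
E_i=\min_{u\in[M]}\ \liminf_{t\to\infty}-\frac1t\log\mathbb P_u(\widehat m_{i,t}\ne u).
$$

Only the policy is optimized. Rule (1) never changes.

## 4 Optimal Exponents under Stationary Imbalance

**Notation.** Put $b_j=\log\frac{1-\epsilon_j}{\epsilon_j}$. For real $\alpha$, let

$$
\mathsf J_j(\alpha)=-\log\big[(1-\epsilon_j)^{1-\alpha}\epsilon_j^{\alpha}+\epsilon_j^{1-\alpha}(1-\epsilon_j)^{\alpha}\big]=\log\frac{\cosh(b_j/2)}{\cosh(b_j(\alpha-\frac12))}.
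$$

This function is strictly concave, symmetric about $1/2$, and zero at $0$ and $1$. With $\mathsf J_j^+=\max\{\mathsf J_j,0\}$, define

$$
W(s)=\sum_j\mathsf J_j^+(sv_j),\qquad B=\sum_j\mathsf J_j(1/3).
$$

Let $\mathcal P$ be the set of pairs $(p,r)$ of probability vectors on $\{1,2,3\}$ with $p_m+r_m\le1$ for each $m$. Think of $p$ and $r$ as the laws of a random target and a distinct rival. For $s\ge0$, set

$$
F(s)=\min_{(p,r)\in\mathcal P}\ \sum_{j=1}^N\ \max_{m\le3}\ \mathsf J_j^+\big((1-sv_j)p_m+sv_jr_m\big).\tag{2}
$$

The function $F$ is continuous. Taking two distinct point masses gives $F\le W$, so $F$ vanishes for $s\ge1/\min_jv_j$ and attains its maximum.

### 4.1 The exact exponent

**Theorem 1 (Optimal exponent of pooled beliefs).** *Let $E^\star=\max_{s\ge0}F(s)$. Every policy has $E_i\le E^\star$ at every node. Some deterministic local policy satisfies, for all $i$ and $u$,*

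$$
\mathbb P_u(\widehat m_{i,t}\ne u)\le\exp\big(-tE^\star+O(t^{3/4})\big).
$$

The optimum is the same for all $M\ge3$ and depends on the graph only through $v$.

**Proof idea.** Appendix A contains all proofs. For achievability, the agents run exponential weights over ordered pairs of a target and a rival. Each agent then splits its own mixture of the two marginals.

The converse must rule out policies that effectively use different values of $s$ for different pairs or histories. Given a candidate exponent $E$, let $s$ and $s'$ be the extreme solutions of $W=E$. A stopping argument turns reliability at all times into a moment bound with slope $s$ when the target trails and slope $s'$ when it leads. An interpolation inequality shows that, if $F(s)<E$, every minimizer in (2) contradicts this bound.

### 4.2 When imbalance is free

**Corollary 1 (Networks with no loss).** *On every network,*

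$$
\max_{s\ge0}\sum_j\min\{\mathsf J_j^+(sv_j),\mathsf J_j(1/3)\}\ \le\ E^\star\ \le\ \min\Big\{B,\max_{s\ge0}W(s)\Big\}.\tag{3}
$$

*Moreover, $E^\star=B$ in each of these cases:*

*(a) $\max_jv_j\le2\min_jv_j$.*

*(b) The agents in some set $S$ have equal influence, no agent has more than twice that influence, and $\sum_{j\in S}\mathsf J_j(1/2)\ge B$. For identical sensors, the last condition holds whenever $|S|\ge8N/9$.*

The number $B$ is the centralized optimum over all policies and all decoders. Indeed, with $A_{ij}=1/N$ and a uniform prior, (1) is maximum likelihood on all the data. That decoder minimizes the sum of the error probabilities, and $E^\star=B$ for this network.

In case (b), agents outside $S$ may have arbitrarily small influence. Their answers hardly enter the decision, yet they contribute their full share by steering the other agents' questions.

The certified-exploration exponent of Tsiligkaridis (2026, Proposition 3) is at most $\frac23\max W$, because a query separates at most two of the three pairs in a triple. Since $\mathsf J_j(1/3)>\frac23\mathsf J_j(1/2)$, (3) improves on it strictly for every network.

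**Corollary 2 (One agent of arbitrary influence).** *Take $N\ge10$ identical sensors. Suppose $N-1$ agents have equal influence and the remaining agent has $R>0$ times that influence. Then*

$$
E^\star=(N-1)\,\mathsf J(1/3)+\begin{cases}\mathsf J(1/3),&R\le2,\\ \mathsf J(R/3),&2\le R\le3,\\ 0,&R\ge3.\end{cases}
$$

Every positive $v$ is realized by $A=\mathbf 1v^\top$, so the factor two in Corollary 1(a) is sharp. For $N=10$ and $\epsilon=1/4$, the formula gives about $1.272$ for $R\le2$, $1.223$ for $R=2.5$, and $1.145$ for $R\ge3$. The certified-exploration exponent is at most $0.959$.

### 4.3 Why the choice of questions matters

Call a policy *synchronized* if, in each round, all agents that do not idle ask the same query.

**Proposition 1 (Three obstructions).** *Suppose $v$ is not uniform.*

*(a) For $M=2$, the optimal exponent is $\max_sW(s)$. This is strictly below the centralized value $\sum_j\mathsf J_j(1/2)$.*

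*(b) For $M\ge3$, the supremum of $E_i$ over synchronized policies is strictly below $B$.*

*(c) The same holds for policies that use only thresholds $\mathbf 1\{m\le k\}$ and idling.*

## 5 Optimal Querying without Knowledge of the Network

The policy behind Theorem 1 is tuned to the graph. Within the factor-two region, a simpler one works.

**Private policy.** Before its $k$th query, an agent counts the number $n(m)$ of its own earlier answers that contradict each hypothesis $m$. It forms the distribution

$$
w(u,m)\propto\exp\Big(-\sqrt{\tfrac{8\log M}{k}}\cdot\frac{2n(u)+n(m)}3\Big),\qquad u\ne m,
$$

with first marginal $p$ and second marginal $r$. By a fixed rule, it picks a set whose mass under $\frac23p+\frac13r$ lies in $[\frac13,\frac23]$, and asks whether the target is in that set.

Such a set exists because no atom exceeds $2/3$. Take one atom of mass at least $1/3$, or else accumulate atoms until the mass reaches $1/3$. The weights factorize, so a query costs $O(M)$ arithmetic operations.

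**Theorem 2 (Private queries attain the centralized exponent).** *Suppose $\max_jv_j\le2\min_jv_j$ and every agent uses the private policy. Then for all $i$, $u$ and $t\ge1$,*

$$
\mathbb P_u(\widehat m_{i,t}\ne u)\le\exp\Big(-tB+\sqrt{2t\log M}\,\sum_jb_j+\frac{c}{3\min_jv_j}\Big),
$$

*where $c$ is the constant of Appendix A.1.*

For example, uniform averaging over closed neighborhoods of a connected undirected graph gives $v_j\propto1+\deg j$. Theorem 2 then covers rectangular grids of every size and dimension.

## 6 Limitations

The exact formula assumes unrestricted binary queries, symmetric noise, and a fixed graph. It concerns a single policy run indefinitely, and we do not determine the optimum when the policy is redesigned for each horizon. The general optimal policy signals through exact belief values, so it shows what rule (1) permits rather than offering a practical protocol. We do not claim that the subexponential terms are optimal.

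## 7 Conclusion

Formula (2) gives the exact price of stationary imbalance under adaptive querying. The price is zero whenever influences differ by at most a factor of two. In that region the agents need no reweighting and no estimate of $v$: it is enough to decide from pooled beliefs and to ask questions based on their own answers.

## References

- Berlekamp, E. R. (1964). *Block Coding with Noiseless Feedback.* PhD thesis, MIT.
- Bondaschi, M., Guillén i Fàbregas, A., and Dalai, M. (2021). Mismatched decoding reliability function at zero rate. arXiv:2101.10238.
- Boursier, E. and Perchet, V. (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS.*
- Carpentiero, M., Scala, F., Matta, V., and Sayed, A. H. (2026). A fundamental limit in decentralized decision-making. arXiv:2609.07479.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press.
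- Huang, B. and Wang, I.-H. (2024). On the price of decentralization in decentralized detection. arXiv:2409.00728.
- Lalitha, A., Javidi, T., and Sarwate, A. D. (2018). Social learning and distributed hypothesis testing. *IEEE Trans. Inf. Theory*, 64(9).
- Nedić, A., Olshevsky, A., and Uribe, C. A. (2017). Fast convergence rates for distributed non-Bayesian learning. *IEEE Trans. Autom. Control*, 62(11).
- Nitinawarat, S., Atia, G., and Veeravalli, V. V. (2013). Controlled sensing for multihypothesis testing. *IEEE Trans. Autom. Control*, 58(10).
- Scala, F., Carpentiero, M., Matta, V., and Sayed, A. H. (2026). Performance evaluation of social learning. arXiv:2606.09176.
- Tsiligkaridis, T. (2026). Pathwise information certificates for decentralized adaptive sensing. arXiv:2610.10362.
- Zigangirov, K. Sh. (1970). Upper bounds for the error probability for channels with feedback. *Probl. Inf. Transm.*, 6(2).
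- Zong, Y. (2026). Fixed-length feedback reliability of finite discrete memoryless channels. arXiv:2612.28071.

## Appendix A: Complete Technical Proofs

### A.1 Pooled odds and a moment identity

Define

$$
L_{j,t}(m)=\sum_{\tau<t}\log\ell_{j,\tau}(Y_{j,\tau+1}\mid m),\qquad L_t=\sum_jL_{j,t},\qquad z_t=\sum_jv_jL_{j,t},
$$

and $X_t^{u,m}=z_t(u)-z_t(m)$. The increments of $X^{u,m}$ are bounded in absolute value by $\beta=\sum_jv_jb_j$. Put $\gamma=\min_jv_jb_j$.

Unrolling (1) gives

$$
\log\frac{\mu_{i,t}(u)}{\mu_{i,t}(m)}=\log\frac{\pi_0(u)}{\pi_0(m)}+X_t^{u,m}+\sum_{\tau<t}\sum_j\big((A^{t-\tau})_{ij}-v_j\big)\log\frac{\ell_{j,\tau}(Y_{j,\tau+1}\mid u)}{\ell_{j,\tau}(Y_{j,\tau+1}\mid m)}.\tag{4}
$$

Since $A^n\to\mathbf 1v^\top$ geometrically, the constant

$$
c=1+\max_{u,m}\log\frac{\pi_0(u)}{\pi_0(m)}+\max_i\sum_{n\ge1}\sum_j|(A^n)_{ij}-v_j|\,b_j
$$

is finite. By (4),

$$
X_t^{u,m}\le-c\ \Rightarrow\ \widehat m_{i,t}\ne u,\qquad\qquad \widehat m_{i,t}=m\ \Rightarrow\ X_t^{u,m}<c.\tag{5}
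$$

For $\alpha\in\mathbb R^M$ with coordinate sum one, write $\alpha(q)=\sum_{m:q(m)=1}\alpha_m$. Negative coordinates are allowed. The definition of $\mathsf J_j$ gives

$$
\sum_{y\in\{0,1\}}\prod_m\ell_{j,t}(y\mid m)^{\alpha_m}=e^{-\mathsf J_j(\alpha(q_{j,t}))}.\tag{6}
$$

Let $\mathcal F_t$ be generated by the seed and the answers received before round $t$. By (6), for $\sigma\ge0$,

$$
\mathbb E_u\big[e^{-\sigma(X^{u,m}_{t+1}-X^{u,m}_t)}\,\big|\,\mathcal F_t\big]=\exp\Big(-\sum_{j:\,q_{j,t}(u)\ne q_{j,t}(m)}\mathsf J_j(\sigma v_j)\Big)\ge e^{-W(\sigma)}.\tag{7}
$$

### A.2 Exponential weights on ordered pairs

Fix a set of agents and numbers $\theta_j\ge0$. In stage $k$, each agent repeats one query $n_k$ times. Let $\bar L_j$ be agent $j$'s log-likelihood over stages $1,\dots,k$. For $u\ne m$, define

$$
S_k(u,m)=\sum_j\big[(1-\theta_j)\bar L_j(u)+\theta_j\bar L_j(m)\big],\qquad S_0=0.
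$$

Take nonincreasing rates $\eta_k>0$. Let $w_k\propto e^{\eta_kS_{k-1}}$ have marginals $p,r$, and put $\alpha^j=(1-\theta_j)p+\theta_jr$.

**Lemma 1.** *Suppose the queries $q_j$ of each stage $k$ are determined by $w_k$ and satisfy $\sum_j\mathsf J_j(\alpha^j(q_j))\ge\Gamma$. Let $D=\sum_j(|1-\theta_j|+\theta_j)b_j$. Summing over all answer strings $y$ of the first $k$ stages,*

$$
\sum_y e^{\max_{u\ne m}S_k(u,m)}\le\exp\Big(-\Gamma\sum_{l\le k}n_l+\frac{2\log M}{\eta_k}+\frac{D^2}8\sum_{l\le k}\eta_ln_l^2\Big).
$$

*Proof.* Let $\Psi_\eta(S)=\eta^{-1}\log\big[\frac1{M(M-1)}\sum_{u\ne m}e^{\eta S(u,m)}\big]$. It is nondecreasing in $\eta$, vanishes at $S=0$, and satisfies $\max S\le\Psi_\eta(S)+2\eta^{-1}\log M$.

The coordinates of $S_k-S_{k-1}$ lie in an interval of length $n_kD$. Hoeffding's lemma gives

$$
\Psi_{\eta_k}(S_k)\le\Psi_{\eta_k}(S_{k-1})+\langle w_k,S_k-S_{k-1}\rangle+\eta_kn_k^2D^2/8.
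$$

By (6), the sum of $e^{\langle w_k,S_k-S_{k-1}\rangle}$ over the answers of stage $k$ is at most $e^{-n_k\Gamma}$. Hence $U_k=\sum_ye^{\Psi_{\eta_k}(S_k)}$ satisfies $U_k\le e^{-n_k\Gamma+\eta_kn_k^2D^2/8}U_{k-1}$, with $U_0=1$. Iterating proves the lemma. ∎

### A.3 Achievability in Theorem 1

Let $s$ maximize $F$. Use the scheme of A.2 with $\theta_j=sv_j$, $n_k=k$ and $\eta_k=k^{-3/2}$.

**Queries.** The measure $p+r$ has total mass two, and each atom is at most one because $u\ne m$. Start from singleton classes. While at least four classes remain, merge the two lightest, breaking ties by a fixed rule. The merged class has mass at most one. We end with three classes, on which $(p,r)$ induces an element of $\mathcal P$.

Agent $j$ asks whichever of the three class indicators and the constant query maximizes $\mathsf J_j(\alpha^j(q))$. By (2), Lemma 1 applies with $\Gamma=F(s)=E^\star$.

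**Local implementation.** To update the scores, everyone needs the number of ones that each agent received in the last stage. Choose $K$ with

$$
\max_i\sum_{n>K}\sum_j|(A^n)_{ij}-v_j|\,b_j<\gamma/4.
$$

After $K$ rounds in which all agents idle, the last term of (4) is smaller than $\gamma/4$ in absolute value.

After each stage, all agents idle for $K$ rounds. They then take turns sending their counts, one bit per slot of $K+1$ rounds. To send a one, the sender asks whether the target is $1$ in the first round of the slot. To send a zero, it idles. All other queries in the slot are constant.

Across a slot, $X^{1,2}$ changes by $\pm v_jb_j$ for a one and by $0$ for a zero. Each node's log-odds between hypotheses $1$ and $2$ therefore moves by more than $\gamma/2$ for a one, and by less than $\gamma/2$ for a zero. Every node decodes without error from its own beliefs. The broadcast after stage $k$ takes $O(\log(k+1))$ rounds.

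**Error bound.** At time $t$, let $k\le\sqrt{2t}$ be the number of completed stages. All but $O(\sqrt t\log t)$ of the rounds belong to these stages. Let $\bar X^{u,m}$ be their contribution to $X_t^{u,m}$, and let $\bar L=\sum_j\bar L_j$. By (5), an error under target $u$ forces $\bar X^{u,m}\le O(\sqrt t\log t)$ for some $m\ne u$.

Stage queries depend only on earlier stage answers, so a string of stage answers has probability $e^{\bar L(u)}$. Also $S_k(u,m)=\bar L(u)-s\bar X^{u,m}$. Therefore

$$
\mathbb P_u(\widehat m_{i,t}\ne u)\le e^{O(\sqrt t\log t)}\sum_ye^{\max S_k}\le\exp\big(-tE^\star+O(t^{3/4})\big).\qquad∎
$$

### A.4 Reliability at all times forces a two-slope moment bound

**Lemma 2.** *Let $M\ge2$ and $0<E<E'$. Suppose that at some node $i$, $\mathbb P_u(\widehat m_{i,t}\ne u)=O(e^{-E't})$ for every $u$. Suppose also that $0\le s\le s'$ and $W\le E$ on $[0,s]\cup[s',\infty)$. Put $f(x)=\max\{sx,s'x\}$. Then for all $u\ne m$,*

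$$
\mathbb E_u\,e^{-f(X_t^{u,m})}=O(e^{-E't}).
$$

*Proof.* Write $X=X^{u,m}$. By (5), $\mathbb P_u(X_t\le-c)=O(e^{-E't})$. Let $I$ be either $I_-=(-\infty,-c]$ or $I_+=(-c,\infty)$, and put

$$
G_t(\sigma)=\mathbb E_u\big[e^{-\sigma X_t};\,X_t\in I\big].
$$

Call $\sigma\ge0$ *fast for $I$* if $G_t(\sigma)=O(e^{-E't})$. It suffices to show that $s$ is fast for $I_-$ and $s'$ is fast for $I_+$.

*Step 1: if $W(\sigma)\le E$ and $e^{En}G_n(\sigma)\to0$, then $\sigma$ is fast.* By (7), $Z_n=e^{En-\sigma X_n}$ is a $\mathbb P_u$-submartingale. Let $\tau$ be the first time after $t$ at which $X\notin I$.

On $\{X_t\in I,\tau=k\}$, exactly one of $X_{k-1},X_k$ is at most $-c$. This event thus has probability $O(e^{-E'k})$, uniformly in $t$, and on it $X_k\ge-c-\beta$. Optional stopping at $\tau\wedge n$ gives

$$
e^{Et}G_t(\sigma)\le\sum_{k>t}O\big(e^{-(E'-E)k}\big)+e^{En}G_n(\sigma).
$$

Let $n\to\infty$.

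*Step 2: the property propagates.* Since $|X_n|\le\beta n$, we have $G_n(\sigma')\le e^{\beta n|\sigma'-\sigma|}G_n(\sigma)$. Suppose $\sigma$ is fast, $W(\sigma')\le E$, and $|\sigma'-\sigma|\le(E'-E)/(2\beta)$. Then $\sigma'$ is fast by Step 1. The step size is fixed, so if one point of an interval on which $W\le E$ is fast, all its points are. As $0$ is fast for $I_-$, so is $s$.

*Step 3: infinitely many rounds separate $u$ from $m$, $\mathbb P_u$-almost surely.* Let $H_k$ be the event that no query from round $k$ onward separates them. On $H_k$ the likelihood ratio is frozen after $k$ rounds, so

$$
\mathbb P_u(\,\cdot\,\cap H_k)\le e^{k\sum_jb_j}\,\mathbb P_m(\,\cdot\,\cap H_k).
$$

By Borel–Cantelli, the event that $\widehat m_{i,t}=u$ eventually has probability one under $\mathbb P_u$ and zero under $\mathbb P_m$. Hence $\mathbb P_u(H_k)=0$.

*Step 4: all large $\sigma$ are fast for $I_+$.* In each separating round, all answers are flipped with conditional probability $\epsilon_*=\prod_j\epsilon_j$. In that case $X$ drops by at least $\gamma$. Other rounds leave $X$ unchanged. By Step 3, for $\delta>0$,

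$$
\epsilon_*^{\lceil(\delta n+c)/\gamma\rceil}\,\mathbb P_u(X_n\le\delta n)\le\sum_{k\ge n}\mathbb P_u(X_k\le-c)=O(e^{-E'n}).
$$

Fix $\delta$ with $\delta\log(1/\epsilon_*)<\gamma(E'-E)$. For $\sigma>\max\{s',E/\delta\}$,

$$
G_n(\sigma)\le e^{\sigma c}\,\mathbb P_u(X_n\le\delta n)+e^{-\sigma\delta n}=o(e^{-En}).
$$

Such a $\sigma$ is fast by Step 1, and then $s'$ is fast by Step 2. ∎

### A.5 An interpolation inequality

The function $W$ need not be concave, because of the positive parts. The next lemma replaces concavity.

**Lemma 3.** *Let $s>0$ and $\lambda\ge1$, with $W(s)\ge E$ and $W(\lambda s)\ge E$. Put $\kappa=\min\{\lambda,2\}$. If $x,y\ge0$ and $x+y\le1\le\kappa x+y$, then*

$$
\sum_j\mathsf J_j^+\big((1-sv_j)x+sv_jy\big)\ge E.
$$

*Proof.* Let $\delta=1-x-y$ and $\alpha=(1-\theta)x+\theta y$. We find $\omega\in[0,1]$, depending only on $x,y,\lambda$, such that every $\mathsf J=\mathsf J_j$ and every $\theta\ge0$ satisfy

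$$
\mathsf J^+(\alpha)\ge(1-\omega)\mathsf J^+(\theta)+\omega\,\mathsf J^+(\lambda\theta).\tag{8}
$$

Summing over $j$ with $\theta=sv_j$ then proves the lemma.

For $\theta\ge1$ the right side vanishes, so assume $\theta<1$. Since $\alpha=x(1-\theta)+y\theta+\delta\cdot0$, concavity and symmetry give

$$
\mathsf J(\alpha)\ge(1-\delta)\mathsf J(\theta).\tag{9}
$$

If $\delta=0$, take $\omega=0$. Otherwise $0<\delta\le(\kappa-1)x$, and we take $\omega=\delta/(\kappa-1)\in[\delta,x]$.

If $\lambda\theta\ge1$, then (8) follows from (9) and $\omega\ge\delta$. If $\lambda\theta<1$, use the convex combination

$$
\alpha=\omega(1-\kappa\theta)+(x-\omega)(1-\theta)+(1-x)\theta.
$$

It gives $\mathsf J(\alpha)\ge\omega\mathsf J(\kappa\theta)+(1-\omega)\mathsf J(\theta)$. This is (8) when $\lambda\le2$. It also implies (8) when $\lambda>2$ and $\theta\ge1/4$, since then $\mathsf J(2\theta)\ge\mathsf J(\lambda\theta)$.

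It remains to treat $\lambda>2$ and $\theta<1/4$, where $\omega=\delta\le x$. Put $\xi=(1-\delta)\theta+\delta/2$. Then

$$
\xi\le(1-\delta)\theta+x(1-2\theta)=\alpha\le(1-\delta)(1-\theta)\le1-\xi.
$$

Hence $\mathsf J(\alpha)\ge\mathsf J(\xi)\ge(1-\delta)\mathsf J(\theta)+\delta\mathsf J(1/2)$, which implies (8). ∎

### A.6 Converse in Theorem 1

Suppose some policy has $E_i>E^\star$, and choose $E^\star<E<E'<E_i$.

If $W\le E$ everywhere, Lemma 2 with $s=s'=0$ gives $1=O(e^{-E't})$, which is false. So we may let $s$ and $s'=\lambda s$ be the least and greatest points of the compact set $\{W\ge E\}$. Then $s>0$, and Lemma 2 applies to this pair.

**A constraint on the minimizer.** Let $(p,r)$ attain $F(s)<E$, and put $\alpha^j=(1-sv_j)p+sv_jr$. For each $m\le3$ we have $\sum_j\mathsf J_j^+(\alpha^j_m)<E$. By Lemma 3, $\kappa p_m+r_m<1$. Summing over $m$ gives $\kappa<2$, so $\kappa=\lambda$ and

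$$
\lambda p_m+r_m<1\qquad(m=1,2,3).\tag{10}
$$

**A lower bound.** Regard $\alpha^j$ as supported on the first three hypotheses, and define

$$
T_t=\sum_j\langle\alpha^j,L_{j,t}\rangle=\langle p,L_t\rangle-s\langle p-r,z_t\rangle.
$$

On three hypotheses, a query is either constant or singles out one of them. So $\mathsf J_j(\alpha^j(q))\le\max_{m\le3}\mathsf J_j^+(\alpha^j_m)$ for every $q$. Fix the seed and sum over answer strings, starting from the last round. By (6),

$$
\sum_ye^{T_t}\ge e^{-tF(s)}\ge e^{-Et}.\tag{11}
$$

**An upper bound.** Fix an answer string and drop the index $t$. Label the three hypotheses so that $z(1)\ge z(2)\ge z(3)$. Put $x_1=X^{1,2}\ge0$, $x_2=X^{2,1}\le0$ and $x_3=X^{3,1}\le0$. By (10),

$$
\lambda p_1x_1\le(1-r_1)x_1\le z(1)-\langle r,z\rangle.
$$

Consequently,

$$
\sum_up_uf(x_u)=s\big[\lambda p_1x_1+\langle p,z\rangle-z(1)\big]\le s\langle p-r,z\rangle.
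$$

It follows that $T\le\sum_up_u[L(u)-f(x_u)]\le\max_u[L(u)-f(x_u)]$. Thus, for every string,

$$
e^{T_t}\le\sum_{u\ne m}e^{L_t(u)-f(X_t^{u,m})}.
$$

Sum over strings and average over the seed. The right side becomes $\sum_{u\ne m}\mathbb E_ue^{-f(X_t^{u,m})}$, which is $O(e^{-E't})$ by Lemma 2. This contradicts (11). ∎

### A.7 Proof of Corollary 1

Taking $p$ and $r$ uniform gives $F\le B$, and we already have $F\le W$. For $(p,r)\in\mathcal P$ and $\theta\in[0,1]$, the largest coordinate of $(1-\theta)p+\theta r$ lies in $[1/3,\max\{\theta,1-\theta\}]$. On that interval $\mathsf J_j\ge\min\{\mathsf J_j(1/3),\mathsf J_j(\theta)\}$. Agents with $sv_j>1$ contribute zero to the left side of (3). This proves (3). Taking $s=1/(3\min_jv_j)$ proves (a).

For (b), choose $s$ with $sv_j=1/2$ on $S$, so that $sv_j\le1$ for all $j$. Given $(p,r)$, let $x=\max_m(p_m+r_m)/2\in[1/3,1/2]$. The largest coordinate equals $x$ for agents in $S$. For the others it lies in $[1/3,2x]\subseteq[1-2x,2x]$. The sum in (2) is therefore at least

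$$
\sum_{j\in S}\mathsf J_j(x)+\sum_{j\notin S}\mathsf J_j(2x).
$$

This is concave in $x$, with endpoint values $B$ and $\sum_{j\in S}\mathsf J_j(1/2)\ge B$. Hence $F(s)\ge B$.

Finally, integrating $\tanh3a\le3\tanh a$ gives $\log\cosh3a\le9\log\cosh a$ for $a\ge0$. With $a=b_j/6$, this yields $\mathsf J_j(1/3)\le\frac89\mathsf J_j(1/2)$, which proves the last claim. ∎

### A.8 Proof of Corollary 2

For $R\le2$, apply Corollary 1(b). Let $R\ge2$, and let $\theta$ be the common value of $sv_j$ for the $N-1$ ordinary agents. The lower bound is (3) at $\theta=1/3$. For the upper bound there are two cases.

If $\theta\ge1/3$, take

$$
p=\big(0,\tfrac12,\tfrac12\big),\qquad r=\big(\tfrac1{3\theta},\tfrac12-\tfrac1{6\theta},\tfrac12-\tfrac1{6\theta}\big).
$$

Ordinary agents get the uniform vector. The remaining agent gets $(\frac R3,\frac{3-R}6,\frac{3-R}6)$ and contributes $\mathsf J^+(R/3)$. So $F(s)\le(N-1)\mathsf J(1/3)+\mathsf J^+(R/3)$.

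If $\theta\le1/3$, use $F(s)\le W(s)=(N-1)\mathsf J(\theta)+\mathsf J^+(R\theta)$. The function $\mathsf J^+$ vanishes on $[1,\infty)$ and has Lipschitz constant

$$
\mathsf J'(0)=b\tanh(b/2)\le3b\tanh(b/6)=3\mathsf J'(1/3).
$$

Also $\min\{R/3,1\}-\min\{R\theta,1\}\le3(1/3-\theta)$. Hence

$$
\mathsf J^+(R\theta)-\mathsf J^+(R/3)\le9\,\mathsf J'(1/3)\,(1/3-\theta)\le(N-1)\big[\mathsf J(1/3)-\mathsf J(\theta)\big],
$$

by concavity and $N\ge10$. This gives the same bound on $F(s)$. ∎

### A.9 Proof of Proposition 1

**(a)** Lemma 2 with $s=s'=0$ rules out any exponent above $\max W$. Conversely, let $s$ maximize $W$. Let agents with $sv_j<1$ always separate the two hypotheses, and let the others idle. By (5), (7) and Markov's inequality, the error is at most $e^{sc-tW(s)}$. Finally, $W(s)=\sum_j\mathsf J_j(1/2)$ requires $sv_j=1/2$ for all $j$.

**(b)** Define $F_{\rm syn}$ as in (2), with the maximum over $m$ moved outside the sum. For synchronized policies, (10) and (11) hold with $F_{\rm syn}$ in place of $F$. So A.6 gives $E_i\le\max_sF_{\rm syn}(s)$. This maximum is attained and $F_{\rm syn}(0)=0$, so it suffices to show $F_{\rm syn}(s)<B$ for $s>0$.

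Let $\theta_0$ be the average of the numbers $sv_j$ with weights $\mathsf J_j'(1/3)$. With $d=(2,-1,-1)$ and small $h>0$, take

$$
p_m=\tfrac13+h\theta_0d_m,\qquad r_m=\tfrac13-h(1-\theta_0)d_m.
$$

Then $(p,r)\in\mathcal P$ and $\alpha^j_m=\frac13+h(\theta_0-sv_j)d_m\in(0,1)$. Bound each $\mathsf J_j$ by its tangent at $1/3$. The linear terms cancel, and at least one bound is strict because $v$ is not uniform. Thus $\sum_j\mathsf J_j(\alpha^j_m)<B$ for every $m$.

**(c)** Let a threshold policy have $0<E<E'<E_i$, and define $s,s',f$ as in A.6. We claim that $s'>2s$.

Put $V_t=X_t^{2,1}+X_t^{2,3}$. A threshold separates $2$ from at most one of $1$ and $3$. Under $\mathbb P_2$, the process $V$ therefore has increments bounded by $\beta$ and satisfies the inequality in (7). Moreover, $V_t\le-2c$ forces an error. Steps 1 and 2 of Lemma 2 give

$$
\mathbb E_2\big[e^{-sV_t};\,V_t\le-2c\big]=O(e^{-E't}).
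$$

Suppose $s'\le2s$, and let $x=\min\{X_t^{2,1},X_t^{2,3}\}$. If $x\ge0$ then $sV_t\ge f(x)$, and if $x<0$ then $f(x)\le0$. So $e^{-sV_t}\le e^{2sc-f(x)}$ on $\{V_t>-2c\}$. Lemma 2 now gives $\mathbb E_2e^{-sV_t}=O(e^{-E't})$. But (7) gives $\mathbb E_2e^{-sV_t}\ge e^{-tW(s)}=e^{-Et}$. This contradiction proves the claim.

Since $W(s)=W(s')=E$, letting $E\uparrow E_i$ yields

$$
E_i\le\max_{s'\ge2s\ge0}\big[\tfrac23W(s)+\tfrac13W(s')\big].
$$

The maximum is attained because $W$ has compact support. For $\theta'\ge2\theta\ge0$,

$$
\tfrac23\mathsf J_j^+(\theta)+\tfrac13\mathsf J_j^+(\theta')\le\mathsf J_j(1/3),
$$

with equality only at $(\theta,\theta')=(1/3,2/3)$. For $\theta'\le1$ this follows from the tangents at $1/3$ and $2/3$. For $\theta'>1$ it follows from $\frac23\mathsf J_j(1/2)<\mathsf J_j(1/3)$. Equality for all agents would make $v$ uniform, so the maximum is below $B$. ∎

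### A.10 Proof of Theorem 2

Up to a term independent of $m$, agent $j$'s log-likelihood is $-b_jn(m)$. The private policy is therefore the scheme of A.2 for that agent alone, with

$$
\theta_j=\tfrac13,\qquad n_k=1,\qquad \eta_k=b_j^{-1}\sqrt{8\log M/k},\qquad \Gamma=\mathsf J_j(1/3).
$$

Put $\Phi_j=\max_{u\ne m}[\frac23L_{j,t}(u)+\frac13L_{j,t}(m)]$. Lemma 1, with $D=b_j$ and $\sum_{k\le t}k^{-1/2}\le2\sqrt t$, gives

$$
\sum_{y_j}e^{\Phi_j}\le\exp\big(-t\mathsf J_j(1/3)+b_j\sqrt{2t\log M}\big),\tag{12}
$$

where $y_j$ ranges over agent $j$'s answer strings.

Let $s=1/(3\min_jv_j)$, so that $sv_j\in[1/3,2/3]$ for all $j$. An affine function on this interval is largest at an endpoint, and $\Phi_j$ covers both orders of every pair. Hence, for all $u\ne m$,

$$
L_t(u)-sX_t^{u,m}=\sum_j\big[(1-sv_j)L_{j,t}(u)+sv_jL_{j,t}(m)\big]\le\sum_j\Phi_j.
$$

By (5), every string that produces an error under target $u$ has probability $e^{L_t(u)}\le e^{sc}\prod_je^{\Phi_j}$. Each $\Phi_j$ depends only on $y_j$, so the sum over all strings factorizes. Applying (12) to each factor proves the theorem. ∎
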